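# VARIANCE-ROBUST PRECONDITIONING OF STOCHASTIC GALERKIN SADDLE POINT SYSTEMS WITH RESOLVED, NONDEGENERATE LOGNORMAL COEFFICIENTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the stochastic Galerkin mixed finite element discretization of a planar diffusion problem with a lognormal coefficient. Powell and Ullmann obtained eigenvalue bounds for block-diagonal preconditioners of this system that deteriorate with the standard deviation $\sigma_G$ of the Gaussian field, the number $M$ of random variables and the polynomial degree $d$. We construct a preconditioner whose bounds are independent of $\sigma_G$ and of the mesh size $h$. We assume that the truncated Gaussian field is continuously differentiable with nondegenerate gradient, and that the mesh resolves it, in the sense that $\sigma_G\sqrt d\,h$ is bounded. The bounds depend on $M$ only through the constants in these assumptions. One application needs one deterministic scalar solve per chaos polynomial and $O(d)$ further operations per unknown. In the same regime, every block-diagonal preconditioner with a Kronecker product as its leading block has a condition number that grows at least like $\sigma_G^{2d}$.

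For Dirichlet problems with twice continuously differentiable fields, a correction whose rank is bounded independently of $\sigma_G$ and $h$ makes the bounds independent of $d$ as well. The analysis rests on a Korn-type inequality in which the variance does not appear.

**Key words.** saddle point matrices, preconditioning, stochastic Galerkin method, lognormal random field, Korn inequality

**AMS subject classifications.** 35R60, 65F08, 65F10, 65N22, 65N30

## 1. Introduction.

Stochastic Galerkin (SG) mixed approximations of Darcy flow lead to linear systems with coefficient matrix

$$\widehat C=\begin{bmatrix}\widehat A&\widehat B^\top\\ \widehat B&0\end{bmatrix},\qquad \widehat A=\sum_{|\alpha|\le 2d}G_\alpha\otimes A_\alpha,\qquad \widehat B=I\otimes B.\tag{1.1}$$

The left Kronecker factors act on the $N_\xi=\binom{M+d}{d}$ Hermite polynomials of total degree at most $d$ in $M$ Gaussian variables. The right factors are finite element matrices. Such systems are usually solved by MINRES, with a preconditioner of Schur complement type or of augmented type,

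$$\widehat P=\begin{bmatrix}\widehat X&0\\0&\widehat Y\end{bmatrix},\qquad
\widehat P_A=\begin{bmatrix}\widehat A+\gamma^{-1}\widehat B^\top\widehat W^{-1}\widehat B&0\\0&\gamma\widehat W\end{bmatrix}.\tag{1.2}$$

Here $\widehat X$ approximates $\widehat A$, $\widehat Y$ approximates $\widehat B\widehat X^{-1}\widehat B^\top$, and $\widehat W$ is a weight matrix.

Powell and Ullmann [13] analyzed both types for lognormal coefficients. Their central estimate [13, Theorem 4.7] concerns $\widehat X=L\otimes\operatorname{diag}(A_0)$, where $L$ has its spectrum in $[\ell_{min},\ell_{max}]$. It places the eigenvalues of $\widehat X^{-1}\widehat A$ in

$$\left[\frac1{2\ell_{max}}-\frac{3\tau}{2\ell_{min}},\ \frac{3(1+\tau)}{2\ell_{min}}\right],\tag{1.3}$$

where $\tau$ is $\exp(M(2d+1)/2)$ times a polynomial of degree $2d$ in $\sigma_G$. Their bound for $\widehat P_A$ [13, Theorem 5.1] involves the essential infimum of the coefficient, which is zero for a lognormal field. They conclude that their practical preconditioners are optimal neither in $\sigma_G$ nor in $d$.

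Bounds like (1.3) were later derived for Stokes flow [10]. Hierarchical and truncation preconditioners are studied in [16] and [4]. Guaranteed bounds for block preconditioners are given in [14] for lognormal coefficients with tensor product polynomials, and in [9] for affine coefficients. Closest in spirit to our construction are the log-transformed formulations [17], [18], which lead to different, nonsymmetric Galerkin systems, and the work of Wan and Yu [19], who precondition with the triangular Wick product model. We know of no earlier preconditioner for (1.1) that uses only decoupled deterministic solves and has bounds uniform in $\sigma_G$.

In this work we change the polynomial basis separately on each edge and each triangle. In the new basis, the Schur complement is approximated by a Laplacian for each polynomial of degree $d$ and by a shifted Laplacian for each polynomial of lower degree. Suppose that the truncated field is $C^1$ with nondegenerate gradient and is resolved by the mesh (Assumptions 2.1 and 2.2). We prove the following.

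* The eigenvalues of $\widehat P^{-1}\widehat C$ are bounded, and bounded away from zero, independently of $\sigma_G$ and $h$ (Theorem 4.8). The number $M$ enters only through the constants in the assumptions. Applying $\widehat P^{-1}$ takes $N_\xi$ deterministic solves, as for the mean-based preconditioner.
* For Dirichlet conditions and $C^2$ fields, a correction of rank $O(d^3N_\xi)$, combined with an inner Chebyshev iteration, also removes the dependence on $d$ (Theorem 4.9).
* Any Kronecker product $\widehat X$, with any $\widehat Y$, gives a condition number of order at least $\sigma_G^{2d}$ (Theorem 4.10).
* For a suitable $\widehat W$, the bounds for $\widehat P_A^{-1}\widehat C$ are independent of $\sigma_G$ and $h$ with $\gamma=1$ (Theorem 5.1).

**1.1. Outline.** Section 2 fixes the discretization and the assumptions. Section 3 gives a pointwise factorization of the Galerkin matrices. Schur complement preconditioners are treated in Section 4 and augmented preconditioners in Section 5.

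## 2. Stochastic diffusion problem.

**2.1. Mixed formulation.** Let $D\subset\mathbb R^2$ be a convex polygon. Let $\partial D_D\subset\partial D$ be a nonempty finite union of closed segments of positive length, and put $\partial D_N=\partial D\setminus\partial D_D$. For a standard Gaussian vector $\xi\in\mathbb R^M$, we consider

$$T_M^{-1}q+\nabla u=0,\qquad\nabla\cdot q=f\qquad\text{in }D\times\mathbb R^M,$$

with $u$ prescribed on $\partial D_D$ and no flow through $\partial D_N$.

As in [13], we use lowest-order Raviart–Thomas fluxes, piecewise constant pressures, and the orthonormal Hermite polynomials $\psi_\alpha$, $|\alpha|\le d$, where $d\ge1$. The triangulation is conforming, is compatible with $\partial D_D$, and has angles bounded below. It need not be quasi-uniform. A triangle $K$ has centroid $x_K$ and diameter $h_K$, and $h=\max h_K$.

Let $\mathcal E$ be the set of interior and Dirichlet edges. An edge $e\in\mathcal E$ has midpoint $x_e$ and basis function $\varphi_e$, normalized to unit flux. The pressure basis consists of indicator functions, with mass matrix $N$. The total number of spatial unknowns is $N_x$. The entry $[u]_e:=(B^\top u)_e$ equals $\pm(u_K-u_{K'})$ on an edge shared by $K$ and $K'$, and $\pm u_K$ on a Dirichlet edge of $K$.

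We write $|\cdot|$ for Euclidean norms, $\|\cdot\|_2$ for the spectral norm, $\|\cdot\|_U$ for the $L^2$ norm on a set $U$, and $\|\cdot\|=\|\cdot\|_D$. By scaling, $\|\varphi_e\|$ is bounded above and below in terms of the minimum angle.

**2.2. Lognormal coefficient.** Let $T=\exp(G)$, where

$$G=\mu_G+\sigma_G\sum_{m\ge1}\sqrt{\lambda_m}\,k_m(x)\xi_m$$

is the Karhunen–Loève expansion of a Gaussian field with constant mean and variance. Put

$$b(x)=-\big(\sqrt{\lambda_m}\,k_m(x)\big)_{m=1}^M,\qquad a=\sigma_Gb,\qquad t_0=\exp(-\mu_G+\sigma_G^2/2).$$

The coefficient used in [13, (2.16)–(2.18)] is

$$T_M^{-1}(x,\xi)=t_0\sum_\alpha\frac{a(x)^\alpha}{\sqrt{\alpha!}}\psi_\alpha(\xi)=t_0\exp\big(a(x)\cdot\xi-\tfrac12|a(x)|^2\big).\tag{2.1}$$

The matrix $\widehat A$ represents the form $\mathbb E\int_DT_M^{-1}q\cdot r$, and $A_0$ is $t_0$ times the flux mass matrix.

**Assumption 2.1** (nondegeneracy). *We have $b\in C^1(\overline D;\mathbb R^M)$. There are constants $0<\ell_0\le\ell_1$ and a nondecreasing function $\omega$ with $\omega(0+)=0$ such that, for $x,x'\in\overline D$ and $y\in\mathbb R^2$,*

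$$\ell_0|y|\le|\nabla b(x)y|\le\ell_1|y|,\qquad\|\nabla b(x)-\nabla b(x')\|_2\le\omega(|x-x'|).$$

**Assumption 2.2** (resolution). *With $s:=\sigma_G\ell_1\sqrt d$, the number $\eta:=sh$ is at most a fixed constant $\eta_0$.*

The first assumption says that no directional derivative of the truncated field has zero variance. The second ensures that its increments across one element have standard deviation at most $\eta_0/\sqrt d$. Both are in force for the rest of the paper. The next assumption is used only where stated.

**Assumption 2.3.** *We have $\partial D_D=\partial D$, $b\in C^2(\overline D;\mathbb R^M)$ and $|\partial_i\partial_lb|\le\ell_2$ for $i,l=1,2$.*

The letter $C$ denotes constants that depend only on $D$, $\partial D_D$, the minimum angle, $\eta_0$, $\ell_0$, $\ell_1$ and, under Assumption 2.3, $\ell_2$. Constants $C_d$ may also depend on $d$ and $\omega$. Neither kind depends otherwise on $\sigma_G$, $\mu_G$, $h$ or $M$.

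**Remark 2.4.** Suppose that $G$ is continuously differentiable in mean square on $\overline D$, and that $\nabla G(x)$ has a nonsingular covariance matrix at every point. Then the untruncated sequence $b$ is a $C^1$ map into the square-summable sequences, with injective derivative. Coordinate projections are contractions and converge uniformly on compact sets. Hence Assumption 2.1 holds for all $M$ beyond some $M_0$, with the same $\ell_0,\ell_1,\omega$. This covers the Gaussian covariance and Matérn covariances of smoothness $\nu>1$. For the Gaussian covariance and for $\nu>2$, the constant $\ell_2$ is also uniform in $M$.

Now let the correlation be $\varrho(|x-x'|)$, with $\varrho'$ bounded, continuous and negative on $(0,\infty)$. Examples are $\exp(-r)$ and the function $rK_1(r)$ used in [13]. The covariance operator maps $L^2(D)$ boundedly into $C^1(\overline D)$, so the $k_m$ are $C^1$. If $y\cdot\nabla k_m(x)=0$ for all $m$, then $y\cdot\nabla_x\varrho(|x-x'|)=0$ for almost all $x'$, which forces $y=0$. By compactness of $\overline D\times\{|y|=1\}$, Assumption 2.1 again holds for all large $M$. Its constants may now depend on $M$.

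## 3. Stochastic Galerkin matrices.

We identify a vector $(p_\alpha)\in\mathbb R^{N_\xi}$ with the polynomial $p(z)=\sum p_\alpha z^\alpha/\sqrt{\alpha!}$ in $z\in\mathbb R^M$, as in the Bargmann representation [2]. Polynomials of any degree carry the inner product for which the $z^\alpha/\sqrt{\alpha!}$ are orthonormal. Let $\mathcal H_j$ be the space of homogeneous polynomials of degree $j$.

Multiplication by $z_m$ is adjoint to $\partial/\partial z_m$. Consequently

$$\langle z_mp,z_nr\rangle=\delta_{mn}\langle p,r\rangle+\Big\langle\frac{\partial p}{\partial z_n},\frac{\partial r}{\partial z_m}\Big\rangle,\qquad\sum_m\Big|\frac{\partial p}{\partial z_m}\Big|^2=j|p|^2\qquad(p,r\in\mathcal H_j).\tag{3.1}$$

For $c\in\mathbb R^M$ this gives $|(c\cdot z)p|^2=|c|^2|p|^2+|c\cdot\nabla_zp|^2$, and so

$$|c|\,|p|\le|(c\cdot z)p|\le\sqrt{j+1}\,|c|\,|p|\qquad(p\in\mathcal H_j).\tag{3.2}$$

Let $\Pi$ be the orthogonal projection onto polynomials of degree at most $d-1$. Define the $N_\xi\times N_\xi$ matrices

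$$Z(c)p=(c\cdot z)\Pi p,\qquad F(c)=\exp Z(c).$$

Thus $F(c)$ is the truncated Wick multiplication by a Wick exponential. Part (c) below is a matrix form of the classical Cameron–Martin formula; see [8].

**Lemma 3.1.** *Let $c,c'\in\mathbb R^M$ and $t=\sqrt d\,|c|$. Then*

(a) *$F(c+c')=F(c)F(c')$ and $\Pi F(c)=\Pi F(c)\Pi$;*

(b) *$\|F(c)^{\pm1}\|_2\le\exp(t)$ and $|(F(c)-I)p|\le t\exp(t)\,|\Pi p|$;*

(c) *$\mathbb E\big[\exp(c\cdot\xi-\frac12|c|^2)\,\psi_\alpha\psi_{\alpha'}\big]=[F(c)F(c)^\top]_{\alpha,\alpha'}$ for $|\alpha|,|\alpha'|\le d$.*

*Proof.* The matrices $Z(c)$ are multiplications modulo terms of degree greater than $d$. They commute and do not lower the degree, which gives (a). Part (b) follows from $Z(c)=Z(c)\Pi$ and from the bound $\|Z(c)\|_2\le t$ implied by (3.2).

For (c), let $P=\sum p_\alpha\psi_\alpha$. Completing the square gives

$$\mathbb E\big[\exp(c\cdot\xi-\tfrac12|c|^2)P(\xi)^2\big]=\mathbb E\big[P(\xi+c)^2\big].$$

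The univariate polynomials satisfy $\psi_n'=\sqrt n\,\psi_{n-1}$, so $c\cdot\nabla_\xi$ has the matrix $Z(c)^\top$. By Taylor's formula, $P(\cdot+c)$ has the coefficient vector $F(c)^\top p$. ∎

For a flux vector $q$ with blocks $q_e\in\mathbb R^{N_\xi}$, we obtain

$$q^\top\widehat Aq=t_0\int_D\Big|\sum_{e\in\mathcal E}F(a(x))^\top q_e\otimes\varphi_e(x)\Big|^2dx.\tag{3.3}$$

**3.1. Computational aspects.** The matrix $F(c)$ is a product of $M$ unit triangular factors, one for each coordinate of $c$. Row $\alpha$ of the $m$th factor has the $\alpha_m$ off-diagonal entries $c_m^i\big(\binom{\alpha_m}{i}/i!\big)^{1/2}$, $1\le i\le\alpha_m$. In total there are $\sum_\alpha|\alpha|\le dN_\xi$ such entries. Applying the factors in place, we can multiply by $F(c)$, by $F(c)^{-1}=F(-c)$, or by their transposes, in $O(dN_\xi)$ operations.

## 4. Schur complement preconditioners.

Write $a_e=a(x_e)$ and $a_K=a(x_K)$. Define $\widehat F_q$ and $\widehat F_u$ by

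$$(\widehat F_qq)_e=F(a_e)q_e,\qquad(\widehat F_uu)_K=F(a_K)u_K.$$

With $D_0=\operatorname{diag}(A_0)$ and $S_0=BD_0^{-1}B^\top$, our preconditioner $\widehat P$ in (1.2) has the blocks

$$\widehat X=\widehat F_q(I\otimes D_0)\widehat F_q^\top,\qquad
\widehat Y=\widehat F_u^{-\top}\big(I\otimes S_0+t_0^{-1}s^2\,\Pi\otimes N\big)\widehat F_u^{-1}.\tag{4.1}$$

The middle factor of $\widehat Y$ is block-diagonal. Its blocks are $S_0$ for $|\alpha|=d$ and $S_0+t_0^{-1}s^2N$ for $|\alpha|<d$. We write $\widehat S_X=\widehat B\widehat X^{-1}\widehat B^\top$.

Congruence with $\operatorname{diag}(t_0^{-1/2}I,t_0^{1/2}I)$ removes $t_0$ from both $\widehat C$ and $\widehat P$. We therefore take $t_0=1$ in all proofs.

**Lemma 4.1.** *Let $\widehat X$ and $\widehat Y$ be any symmetric positive definite matrices with $\nu_1\widehat X\le\widehat A\le\nu_2\widehat X$ and $\theta^2\widehat Y\le\widehat B\widehat X^{-1}\widehat B^\top\le\Theta^2\widehat Y$, where $\nu_1,\theta>0$. Then the eigenvalues of $\widehat P^{-1}\widehat C$ lie in*

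$$\Big[\tfrac12\big(\nu_1-\sqrt{\nu_1^2+4\Theta^2}\big),\ \tfrac12\big(\nu_2-\sqrt{\nu_2^2+4\theta^2}\big)\Big]\cup\Big[\nu_1,\ \tfrac12\big(\nu_2+\sqrt{\nu_2^2+4\Theta^2}\big)\Big].\tag{4.2}$$

*Proof.* Apply the bounds of Rusten and Winther [15, Lemma 2.1] to $\widehat P^{-1/2}\widehat C\widehat P^{-1/2}$. ∎

**4.1. Spectral bounds for $\widehat X^{-1}\widehat A$.** Let $[c_1,c_2]$ contain the eigenvalues of all diagonally scaled element flux mass matrices. We can choose $c_1>0$ and $c_2$ in terms of the minimum angle. For right-angled isosceles triangles, $c_1=\frac12$ and $c_2=\frac32$. An elementwise comparison, of the kind used in [9], gives the following replacement for (1.3).

**Theorem 4.2.** *For $\widehat X$ in* (4.1), *the eigenvalues of $\widehat X^{-1}\widehat A$ lie in*

$$[\nu_1,\nu_2]:=[c_1\exp(-2\eta),\ c_2\exp(2\eta)].$$

*Proof.* For $x\in K$ we have $|x-x_K|\le\frac23h$. By Lemma 3.1, replacing $a(x)$ by $a_K$ changes the contribution of $K$ to (3.3) by a factor between $\exp(\pm4\eta/3)$. The resulting integral lies between $c_1$ and $c_2$ times

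$$\sum_{e\subset\partial K}\|\varphi_e\|_K^2\,|F(a_K)^\top q_e|^2.$$

Since $|x_e-x_K|\le\frac13h$, replacing $a_K$ by $a_e$ costs a further factor between $\exp(\pm2\eta/3)$. Summation over $K$ then gives $q^\top\widehat Xq$. ∎

The proof also applies if (3.3) is evaluated by a fixed elementwise quadrature rule with positive weights that is exact for quadratics. In that case a product with $\widehat A$ costs $O(dN_\xi N_x)$ operations.

**4.2. Korn-type inequalities.** Define the linear forms

$$\zeta_l(x)=\partial_lb(x)\cdot z,\qquad\zeta=(\zeta_1,\zeta_2).$$

If $u$ is an $H^1$ function with values in $\mathbb R^{N_\xi}$ and $v=F(-a)u$, then

$$F(-a)\nabla u=\nabla v+\sigma_G\,\zeta\,\Pi v.\tag{4.3}$$

For $1\le j\le d$, the part of degree $j$ of the right-hand side is $\nabla v_j+\zeta w$ with $w=\sigma_Gv_{j-1}$. We shall bound $w$ by this expression, treating $w$ as an arbitrary $L^2$ function. The variance then plays no role.

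We begin with constant coefficients. In that case (4.3) is a twisted gradient of the kind studied in [6]. For $j=1$ and $M=2$, the next lemma is an inequality for the trace-free gradient; compare [3]. The proof follows the classical route to Korn's inequality. It uses the theorem of Nečas [11] (see also [1]): on a bounded Lipschitz domain, for every integer $m\ge0$, there is a constant $c$ such that

$$\|f\|_{H^{-m}}\le c\,\big(\|f\|_{H^{-m-1}}+\|\nabla f\|_{H^{-m-1}}\big)\qquad(f\in H^{-m}).\tag{4.4}$$

**Lemma 4.3.** *Let $U_0$ be the reference triangle and $e_0$ one of its edges. Let $M\ge2$ and $1\le j\le d$. For $v\in H^1(U_0;\mathcal H_j)$ and $w\in L^2(U_0;\mathcal H_{j-1})$,*

$$\|v\|_{H^1(U_0)}+\|w\|_{U_0}\le C_d\big(\|\nabla v+(z_1,z_2)w\|_{U_0}+\|v\|_{e_0}\big),$$

*with a constant that depends only on $d$.*

*Proof.* Expand $v$ and $w$ in normalized monomials of $z_3,\dots,z_M$. All squared norms split accordingly. Each component is an instance of the assertion with $M=2$ and degree at most $j$. In degree zero there is no $w$, and the assertion is Friedrichs' inequality. We may therefore assume $M=2$ and $j\ge1$.

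Put $g_l=\partial_lv+z_lw$ and write $w=\sum_{i=0}^{j-1}w_iz_1^{j-1-i}z_2^i$, with $w_{-1}=w_j=0$. In the sense of distributions,

$$z_1\partial_2w-z_2\partial_1w=\partial_2g_1-\partial_1g_2.$$

Hence $f_i:=\partial_2w_i-\partial_1w_{i-1}$ satisfies $\|f_i\|_{H^{-1}}\le C_d\|g\|_{U_0}$ for $0\le i\le j$. Telescoping gives

$$\partial_2^{i+1}w_i=\sum_{l=0}^i\partial_1^l\partial_2^{i-l}f_{i-l},\qquad
\partial_1^{j-i}w_i=-\sum_{l=0}^{j-i-1}\partial_2^l\partial_1^{j-i-1-l}f_{i+1+l}.$$

Every partial derivative of order $j$ contains $\partial_2^{i+1}$ or $\partial_1^{j-i}$ as a factor. So all derivatives of $w$ of order $j$ have $H^{-j}$ norm at most $C_d\|g\|_{U_0}$. Applying (4.4) $j$ times, and using $\partial_lv=g_l-z_lw$, we obtain

$$\|v\|_{H^1(U_0)}+\|w\|_{U_0}\le C_d\big(\|g\|_{U_0}+\|v\|_{U_0}+\|w\|_{H^{-1}(U_0)}\big).\tag{4.5}$$

Suppose the lemma fails. Then there are pairs $(v,w)$ of unit norm in $H^1\times L^2$ for which $g$ and $v|_{e_0}$ tend to zero. Since $M=2$, these functions take values in fixed finite-dimensional spaces, and a subsequence converges in $L^2\times H^{-1}$. By (4.5) it converges in $H^1\times L^2$. The limit is a nonzero pair with $g=0$ and $v|_{e_0}=0$.

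For this pair, all derivatives of $w$ of order $j$ vanish. Thus $w$, and with it $v$, is a polynomial in $x$. Fix $z\in\mathbb R^2$ not perpendicular to $e_0$. The gradient of $v(\cdot,z)$ is everywhere parallel to $z$, so $v(\cdot,z)$ is constant on each line perpendicular to $z$. Each such line meets the line containing $e_0$, on which $v(\cdot,z)$ vanishes. Hence $v=0$ and then $w=0$, a contradiction. ∎

Next we freeze coefficients. Korn inequalities with continuous coefficients are studied in [12]. Here the constant must not depend on $M$, so we use no further compactness argument.

**Lemma 4.4.** *Let $1\le j\le d$, let $v\in H^1(D;\mathcal H_j)$ vanish on $\partial D_D$, and let $w\in L^2(D;\mathcal H_{j-1})$. Then*

$$\|w\|\le C_d\|\nabla v+\zeta w\|.$$

*Proof.* Fix an auxiliary triangulation of $D$ that is compatible with $\partial D_D$. Refine it uniformly $n$ times and put $r=2^{-n}$. Let $U$ be one of the resulting triangles and $e$ an edge of $U$. Then $(U,e)$ is the image of $(U_0,e_0)$ under a map $x=x_0+rJx'$. Here $x_0$ is a vertex of $U$, and $J$ belongs to a finite set of invertible matrices that does not depend on $n$.

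Complete the two columns of $\nabla b(x_0)J$ to an $M\times M$ matrix $\Gamma$ by appending an orthonormal basis of their orthogonal complement. By Assumption 2.1, $\|\Gamma^{\pm1}\|_2\le C$. The norm of an element of $\mathcal H_j$ is $\sqrt{j!}$ times the Euclidean norm of its symmetric coefficient tensor. The substitution $z'=\Gamma^\top z$ therefore changes this norm by a factor between $C^{-j}$ and $C^j$.

Set $v'(x',z')=v(x,z)$ and $w'(x',z')=rw(x,z)$. Then

$$\nabla_{x'}v'+(z_1',z_2')w'=rJ^\top\big(\nabla v+\zeta(x_0)w\big).$$

Lemma 4.3 and the trace theorem on $U_0$ give

$$r^{-1/2}\|v\|_{\partial U}+\|w\|_U\le C_*\big(\|\nabla v+\zeta(x_0)w\|_U+r^{-1/2}\|v\|_e\big),$$

where $C_*$ is a constant of type $C_d$, independent of $n$. By (3.2),

$$\|(\zeta-\zeta(x_0))w\|_U\le\sqrt{2d}\;\omega(\operatorname{diam}U)\,\|w\|_U.$$

Fix $n$ so large that $C_*\sqrt{2d}\,\omega(\operatorname{diam}U)\le\frac12$ for every $U$. Then

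$$r^{-1/2}\|v\|_{\partial U}+\tfrac12\|w\|_U\le C_*\big(\|\nabla v+\zeta w\|_U+r^{-1/2}\|v\|_e\big).\tag{4.6}$$

The last term vanishes if $e\subset\partial D_D$. Every triangle can be reached from one with such an edge by crossing edges. Applying (4.6) along the chain bounds $\|w\|_U$ by $C_d\|\nabla v+\zeta w\|$, since the total number of triangles is at most $C_d$. Summation over $U$ completes the proof. ∎

The lemma is false without nondegeneracy. Take $M=j=1$, $b=x_1$ and a nonzero $\chi\in C_c^\infty(D)$. For $v=z\chi\sin(nx_1)$ and $w=-\partial_1(\chi\sin(nx_1))$, the right-hand side stays bounded as $n\to\infty$, while $\|w\|\to\infty$.

Under Assumption 2.3 we can track the dependence on $d$. We use a weighted commutator argument modelled on Hörmander's estimate for the $\bar\partial$ operator [7].

**Lemma 4.5.** *Let Assumption 2.3 hold, let $v,w$ be as in Lemma 4.4, and put $g=\nabla v+\zeta w$. Then*

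$$\|w\|\le\exp(Cd)\,\|g\|\qquad\text{and}\qquad\|w\|\le Cd\,\big(\|g\|+\|v\|\big).$$

*Proof.* By density we may take $v\in C_c^\infty(D;\mathcal H_j)$. Put $\beta_1=-\partial_2b$ and $\beta_2=\partial_1b$, and define the divergence-free vector fields

$$X_m=\beta_{1,m}\partial_1+\beta_{2,m}\partial_2,\qquad m=1,\dots,M.$$

The function $w$ drops out of the identity

$$\sum_mz_mX_mv=\zeta_1\partial_2v-\zeta_2\partial_1v=\zeta_1g_2-\zeta_2g_1,$$

which holds in $\mathcal H_{j+1}$, without truncation.

For $\kappa\ge0$, let $(\cdot,\cdot)_\kappa$ and $\|\cdot\|_\kappa$ refer to the measure $\exp(-\kappa x_1)\,dx$ on $D$. Write $v^{(n)}=\partial v/\partial z_n$. From (3.1) and (3.2),

$$\sum_m\|X_mv\|_\kappa^2+\sum_{m,n}(X_mv^{(n)},X_nv^{(m)})_\kappa
=\Big\|\sum_mz_mX_mv\Big\|_\kappa^2\le2(d+1)\ell_1^2\|g\|_\kappa^2.\tag{4.7}$$

The first sum is at least $\ell_0^2\|\nabla v\|_\kappa^2$, by Assumption 2.1.

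The formal adjoint of $X_n$ is $X_n^*=-X_n+\kappa\beta_{1,n}$. Two integrations by parts show that the second sum in (4.7) equals

$$\Big\|\sum_nX_n^*v^{(n)}\Big\|_\kappa^2+\sum_{m,n}\big((X_n^*X_m-X_mX_n^*)v^{(n)},v^{(m)}\big)_\kappa.$$

With $E^l_{mn}:=X_m\beta_{l,n}$, the commutator is

$$X_n^*X_m-X_mX_n^*=\sum_{l=1}^2(E^l_{mn}-E^l_{nm})\partial_l-\kappa E^1_{mn}.$$

The matrix $E^l=\sum_i\beta_i(\partial_i\beta_l)^\top$ has spectral norm at most $2\ell_1\ell_2$. We discard the nonnegative square, and estimate the commutator terms by the Cauchy–Schwarz inequality and the second identity in (3.1). This gives

$$\ell_0^2\|\nabla v\|_\kappa^2\le2(d+1)\ell_1^2\|g\|_\kappa^2+2d\ell_1\ell_2\big(3\|\nabla v\|_\kappa+\kappa\|v\|_\kappa\big)\|v\|_\kappa.\tag{4.8}$$

For $\kappa=0$ it follows that $\|\nabla v\|\le Cd(\|g\|+\|v\|)$.

For $\kappa>0$, the identity $\kappa\|v\|_\kappa^2=2(v,\partial_1v)_\kappa$ gives $\kappa\|v\|_\kappa\le2\|\nabla v\|_\kappa$. The last term in (4.8) is then at most $20d\ell_1\ell_2\kappa^{-1}\|\nabla v\|_\kappa^2$. It is absorbed if $\kappa=1+40d\ell_1\ell_2/\ell_0^2$. Removing the weight, we find

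$$\|\nabla v\|\le2\sqrt{d+1}\,(\ell_1/\ell_0)\exp\big(\tfrac12\kappa\operatorname{diam}D\big)\|g\|.$$

Both assertions now follow from $\ell_0\|w\|\le\|\zeta_1w\|\le\|g\|+\|\nabla v\|$, where we used (3.2). ∎

**4.3. Spectral bounds for $\widehat P^{-1}\widehat C$.** We regard a pressure vector $u$ as a piecewise constant function with values $u_K\in\mathbb R^{N_\xi}$. Define

$$|u|_h^2=\sum_{e\in\mathcal E}\|\varphi_e\|^{-2}\,|[u]_e|^2.$$

With $v=\widehat F_u^{-1}u$, the two quadratic forms to be compared are

$$\|u\|_S^2:=u^\top\widehat S_Xu=\sum_{e\in\mathcal E}\|\varphi_e\|^{-2}\,|F(-a_e)[u]_e|^2,\qquad
\|u\|_Y^2:=u^\top\widehat Yu=|v|_h^2+s^2\|\Pi v\|^2.$$

To pass to continuous functions we use a standard nodal construction; compare [5]. Let $\mathcal Iu$ be continuous and piecewise linear, and zero at the vertices in $\partial D_D$. At any other vertex, let it equal $u_K$ for one chosen triangle $K$ containing that vertex.

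**Lemma 4.6.** *Every pressure vector $u$ satisfies*

$$\|F(-a)\nabla\mathcal Iu\|^2+\sum_Kh_K^{-2}\|F(-a)(u-\mathcal Iu)\|_K^2\le C\|u\|_S^2,\tag{4.9}$$

$$\|u\|^2+\|\nabla\mathcal Iu\|^2+\sum_Kh_K^{-2}\|u-\mathcal Iu\|_K^2\le C|u|_h^2.\tag{4.10}$$

*Proof.* Let $y$ be a vertex of $K$. Going around $y$, we can write $\mathcal Iu(y)-u_K$ as a signed sum of at most $C$ jumps $[u]_e$, over edges $e\in\mathcal E$ containing $y$. For these edges and for $x\in K$ we have $|x-x_e|\le2h$. Lemma 3.1 gives

$$|F(-a(x))[u]_e|\le\exp(2\eta)\,|F(-a_e)[u]_e|.$$

On $K$ we have $\mathcal Iu-u_K=\sum_y(\mathcal Iu(y)-u_K)\chi_y$, where the barycentric coordinates satisfy $0\le\chi_y\le1$ and $|\nabla\chi_y|\le C/h_K$. Integration and summation over $K$ give (4.9), since each edge is used at most $C$ times.

The same argument without $F$ bounds the last two terms on the left of (4.10). Friedrichs' inequality for $\mathcal Iu$ then bounds the first. ∎

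**Lemma 4.7.** *Suppose that all pairs $(v,w)$ in Lemma 4.4 satisfy $\|w\|\le\Lambda\|\nabla v+\zeta w\|+\Lambda'\|v\|$, with $\Lambda,\Lambda'\ge0$. Then every pressure vector $u$ satisfies*

$$\|u\|_S\le C\|u\|_Y,\qquad
\|u\|_Y\le C\big(1+\sqrt d\,(\Lambda+\Lambda')\big)\|u\|_S+C\sqrt d\,\Lambda'\,\|\widehat F_u^{-1}u\|,$$

*where the last norm is that of $L^2(D)$.*

*Proof.* Let $v=\widehat F_u^{-1}u$. For an edge $e$ of $K$, Lemma 3.1 gives

$$|F(-a_e)u_K-v_K|=|(F(a_K-a_e)-I)v_K|\le Csh_K|\Pi v_K|.$$

Summing over the edges, we obtain

$$\big|\,\|u\|_S-|v|_h\,\big|\le Cs\|\Pi v\|.$$

This proves the first assertion. It also shows that

$$\|u\|_Y\le\|u\|_S+Cs\|\Pi v\|.\tag{4.11}$$

Put $\tilde v=F(-a)\mathcal Iu$ and $\rho=F(-a)(u-\mathcal Iu)$. By (4.9), $\|\rho\|\le Ch\|u\|_S$. On $K$ we have $v_K=F(a-a_K)(\tilde v+\rho)$. Lemma 3.1(a) and (b) therefore give

$$\|\Pi v\|\le C\big(\|\Pi\tilde v\|+h\|u\|_S\big),\qquad\|\tilde v\|\le C\big(\|v\|+h\|u\|_S\big).\tag{4.12}$$

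The function $\tilde v$ is in $H^1$ and vanishes on $\partial D_D$. Let $\tilde v_j$ be its homogeneous parts. We apply the hypothesis to the pairs $(\tilde v_j,\sigma_G\tilde v_{j-1})$, $1\le j\le d$, and sum the squares. By (4.3) and (4.9),

$$\sigma_G\|\Pi\tilde v\|\le\Lambda\|F(-a)\nabla\mathcal Iu\|+\Lambda'\|\tilde v\|\le C\Lambda\|u\|_S+\Lambda'\|\tilde v\|.$$

Multiply by $\ell_1\sqrt d$ and combine with (4.11) and (4.12). Since $sh\le\eta_0$ and $h\le\operatorname{diam}D$, the second assertion follows. ∎

We can now prove the main result.

**Theorem 4.8.** *Let Assumptions 2.1 and 2.2 hold, and let $\widehat P$ have the blocks* (4.1). *Then*

$$\theta^2\widehat Y\le\widehat S_X\le\Theta^2\widehat Y\qquad\text{with}\qquad\theta=1/C_d,\quad\Theta=C,$$

*and the eigenvalues of $\widehat P^{-1}\widehat C$ lie in* (4.2), *with $\nu_1,\nu_2$ from Theorem 4.2. In particular, they satisfy*

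$$C_d^{-1}\le|\lambda|\le C.$$

*The constants do not depend on $\sigma_G$, $\mu_G$ or $h$, and depend on $M$ only through the constants in the assumptions. If Assumption 2.3 also holds, we can take $C_d=\exp(Cd)$.*

*One application of $\widehat P^{-1}$ requires $N_\xi$ independent solves with $S_0$ or $S_0+t_0^{-1}s^2N$, and $O(dN_\xi N_x)$ further operations.*

*Proof.* Apply Lemma 4.7 with $\Lambda'=0$. Lemma 4.4 allows $\Lambda=C_d$, and under Assumption 2.3 Lemma 4.5 allows $\Lambda=\exp(Cd)$. This gives $\theta$ and $\Theta$. The eigenvalue bounds follow from Theorem 4.2 and Lemma 4.1, because

$$\tfrac12\big(\sqrt{\nu_2^2+4\theta^2}-\nu_2\big)\ge\theta^2/(\nu_2+\theta).$$

The operation count follows from Section 3.1. ∎

MINRES therefore reduces the $\widehat P^{-1}$-norm of the residual by a factor $\varepsilon\in(0,1)$ within $C_d\log(2/\varepsilon)$ iterations. The two scalar matrices may be replaced by spectrally equivalent approximations, such as multigrid cycles. This multiplies $\theta^2$ and $\Theta^2$ by the equivalence constants.

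**4.4. A correction for high polynomial degree.** The second inequality of Lemma 4.5 confines the exponential loss in $d$ to functions that vary slowly in space. We can remove it with a correction whose size is bounded independently of $\sigma_G$ and $h$.

**Theorem 4.9.** *Let Assumptions 2.1–2.3 hold. There is a symmetric matrix $\widehat Y_*$ with*

$$\widehat S_X\le\widehat Y_*\le2\widehat S_X.$$

*The eigenvalues of $\operatorname{diag}(\widehat X,\widehat Y_*)^{-1}\widehat C$ thus lie in* (4.2) *with $\theta^2=\frac12$, $\Theta=1$ and $\nu_1,\nu_2$ from Theorem 4.2. They are bounded, and bounded away from zero, in terms of $\eta_0$ and the minimum angle alone.*

*One application of $\widehat Y_*^{-1}$ requires at most $Cd^{5/2}N_\xi$ scalar solves as in Theorem 4.8, and $C(d^{7/2}N_\xi N_x+d^6N_\xi^2)$ further operations. The set-up costs no more than $m$ such applications and one Cholesky factorization of order $m$, where $m\le Cd^3N_\xi$.*

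*Proof.* Write $v=\widehat F_u^{-1}u$. Lemmas 4.5 and 4.7, with $\Lambda=\Lambda'=Cd$, give

$$\|u\|_Y\le C_1d^{3/2}\big(\|u\|_S+\|v\|\big).\tag{4.13}$$

Here and below, $C_1,C_2,C_3\ge1$ are constants of type $C$.

Take a square grid of spacing $H\le1$. For each half-open square $Q$, form an aggregate from the triangles with $h_K\le H$ and $x_K\in Q$. Let each larger triangle be an aggregate by itself. There are at most $CH^{-2}$ nonempty aggregates. Let $P_H$ be the $L^2$ projection onto the functions that are constant on each of them.

On the large triangles, $v=P_Hv$. The aggregate belonging to $Q$ lies in the concentric square of side $3H$. On this aggregate we compare $v$ with the mean of $\mathcal Iv$ over that square, extending $\mathcal Iv$ by zero outside $D$. The enlarged squares have bounded overlap, so Poincaré's inequality and (4.10) give

$$\|v-P_Hv\|^2\le2\sum_{h_K\le H}\|v-\mathcal Iv\|_K^2+CH^2\|\nabla\mathcal Iv\|^2\le C_2^2H^2|v|_h^2.$$

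Choose $H=(2C_1C_2d^{3/2})^{-1}$. Since $|v|_h\le\|u\|_Y$, inequality (4.13) becomes

$$\|u\|_Y\le2C_1d^{3/2}\big(\|u\|_S+\|P_Hv\|\big).$$

Let $\widehat R$ map $u$ to the coefficients of $P_Hv$ with respect to the normalized indicator functions of the aggregates. It has $m\le Cd^3N_\xi$ rows. Put $\widehat S_+=\widehat S_X+\widehat R^\top\widehat R$. By (4.10), $\|P_Hv\|\le C\|u\|_Y$. Together with Theorem 4.8, this yields

$$C^{-1}d^{-3}\,\widehat Y\le\widehat S_+\le C\widehat Y\le\exp(C_3d)\,\widehat S_X.$$

Let $\varepsilon=\exp(-C_3d)$. Apply the Chebyshev iteration to $\widehat S_+$, with preconditioner $\widehat Y$ and zero initial guess. After $Cd^{3/2}\log(6/\varepsilon)\le Cd^{5/2}$ steps, it defines a symmetric matrix lying between $(1\pm\varepsilon/3)\widehat S_+^{-1}$. Divide this matrix by $1+\varepsilon/3$ and call the result $\widetilde S^{-1}$. Then

$$\widehat S_+\le\widetilde S\le(1+\varepsilon)\widehat S_+.$$

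The matrix $\widehat Y_*:=\widetilde S-\widehat R^\top\widehat R$ therefore satisfies

$$\widehat S_X\le\widehat Y_*\le\widehat S_X+\varepsilon\widehat S_+\le2\widehat S_X.$$

The Sherman–Morrison–Woodbury formula gives

$$\widehat Y_*^{-1}=\widetilde S^{-1}+\widetilde S^{-1}\widehat R^\top\big(I-\widehat R\widetilde S^{-1}\widehat R^\top\big)^{-1}\widehat R\widetilde S^{-1}.$$

The matrix in parentheses has order $m$ and is positive definite because $\widehat Y_*$ is. It is formed with $m$ applications of $\widetilde S^{-1}$ and factorized once. After that, $\widehat Y_*^{-1}$ requires two applications of $\widetilde S^{-1}$, products with $\widehat R$ and $\widehat R^\top$, and $O(m^2)$ operations. Each Chebyshev step takes $N_\xi$ scalar solves and $O(dN_\xi N_x)$ operations. ∎

**4.5. Kronecker product preconditioners.** All mean-based and Kronecker product preconditioners in [13], of either type in (1.2), have a leading block of the form $L\otimes R$. Their dependence on $\sigma_G$ cannot be removed by a sharper analysis, even under our assumptions.

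**Theorem 4.10.** *Let $L$, $R$ and $\widehat V$ be any symmetric positive definite matrices of the appropriate sizes. Let $y_1,y_2$ be interior mesh vertices and $\delta=|b(y_1)-b(y_2)|$. Then the eigenvalues of $\operatorname{diag}(L\otimes R,\widehat V)^{-1}\widehat C$ satisfy*

$$\frac{\max|\lambda|}{\min|\lambda|}\ge\exp(-4\eta)\,\frac{(\sigma_G\delta)^{2d}}{d!}.$$

*Proof.* Let $\nu_-$ and $\nu_+$ be the minimum and maximum of $q^\top\widehat Aq/q^\top(L\otimes R)q$ on the null space of $\widehat B$. The Rayleigh quotients of the vectors $(q,0)$ show that $\max|\lambda|\ge\nu_+$.

For a minimizer $q$, there is a multiplier $u$ with $\widehat Aq+\widehat B^\top u=\nu_-(L\otimes R)q$. The preconditioned matrix maps $(q,u)$ to $(\nu_-q,0)$. It is self-adjoint in the inner product of the preconditioner, so $\min|\lambda|\le\nu_-$.

Let $r_i$ be the coefficient vector of the curl of the hat function at $y_i$, normalized in $L^2(D)$. Then $Br_i=0$. Number the vertices so that $r_1^\top Rr_1\le r_2^\top Rr_2$. By (3.3) and Lemma 3.1, $(p\otimes r_i)^\top\widehat A(p\otimes r_i)$ lies between $\exp(\pm2\eta)\,|F(a(y_i))^\top p|^2$. Hence, for all $p\ne0$,

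$$\frac{|F(a(y_1))^\top p|^2}{|F(a(y_2))^\top p|^2}\le\exp(4\eta)\,\frac{\nu_+}{\nu_-}.$$

The supremum of the left-hand side is $\|F(c)\|_2^2$, where $c=a(y_1)-a(y_2)$. Applied to the constant polynomial $1$, the matrix $F(c)$ gives a polynomial whose part of degree $d$ is $(c\cdot z)^d/d!$. This part has squared norm $|c|^{2d}/d!$. ∎

Since $b$ is not constant, the vertices can be chosen so that $\delta$ stays bounded away from zero as $h\to0$.

## 5. Augmented preconditioners.

The same change of basis provides a weight matrix for $\widehat P_A$ in (1.2), namely

$$\widehat W=t_0^{-1}\widehat F_u^{-\top}(I\otimes N)\widehat F_u^{-1}.\tag{5.1}$$

The following counterpart of [13, Theorem 5.1] needs no lower bound on the coefficient. Like that theorem, it concerns exact solves with the augmented block.

**Theorem 5.1.** *Let Assumptions 2.1 and 2.2 hold, and define $\widehat W$ by* (5.1). *Then the weighted inf-sup condition*

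$$\widehat B\widehat A^{-1}\widehat B^\top\ge\widehat\beta^2\,\widehat W$$

*holds with $\widehat\beta=1/C_d$. For every $\gamma>0$, the matrix $\widehat P_A^{-1}\widehat C$ has the eigenvalue $1$ with multiplicity equal to the number of flux unknowns. Its other eigenvalues lie in*

$$\Big(-1,\ -\frac{\widehat\beta^2}{\gamma+\widehat\beta^2}\Big].$$

*Proof.* Theorems 4.2 and 4.8 give

$$\widehat B\widehat A^{-1}\widehat B^\top\ge\nu_2^{-1}\widehat S_X\ge\nu_2^{-1}\theta^2\widehat Y.$$

Inequality (4.10), applied to $\widehat F_u^{-1}u$, gives $\widehat W\le C\widehat Y$. This proves the first assertion.

The rest is the usual calculation for augmented preconditioners, as in [13]. Every nonzero vector $(q,\gamma^{-1}\widehat W^{-1}\widehat Bq)$ is an eigenvector with eigenvalue $1$. If $\widehat B\widehat A^{-1}\widehat B^\top u=\mu\widehat Wu$ with $u\ne0$, then

$$\Big(-\frac{\gamma}{\gamma+\mu}\widehat A^{-1}\widehat B^\top u,\ u\Big)$$

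is an eigenvector with eigenvalue $-\mu/(\gamma+\mu)$. These vectors account for the whole spectrum, and $\mu\ge\widehat\beta^2$. ∎

In particular, the choice $\gamma=1$ gives bounds that are independent of $\sigma_G$ and $h$.

## 6. Conclusions.

For nondegenerate $C^1$ lognormal fields resolved by the mesh, the SG saddle point system can be preconditioned uniformly in $\sigma_G$ and $h$ with as many deterministic solves per iteration as the mean-based method uses. For the mean-square differentiable fields of Remark 2.4, the bounds are also uniform in $M\ge M_0$. No block-diagonal preconditioner with a Kronecker product as its leading block is uniform in $\sigma_G$. For Dirichlet problems with $C^2$ fields, the corrected preconditioner is uniform in $d$ too, at the price of an inner iteration and a dense factorization of order $O(d^3N_\xi)$.

The constants in Theorem 4.8 depend on the correlation structure through $\ell_0$, $\ell_1$ and $\omega$, so we claim no uniformity in the correlation length. We also prove nothing for degenerate gradients, or for $\sigma_G\to\infty$ on a fixed mesh. The results are theoretical, and the practical size of the constants remains to be measured.

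## REFERENCES

[1] C. Amrouche and V. Girault, *Decomposition of vector spaces and application to the Stokes problem in arbitrary dimension*, Czechoslovak Math. J., 44 (1994), pp. 109–140.

[2] V. Bargmann, *On a Hilbert space of analytic functions and an associated integral transform, Part I*, Comm. Pure Appl. Math., 14 (1961), pp. 187–214.

[3] S. Bauer, P. Neff, D. Pauly, and G. Starke, *Dev-Div- and DevSym-DevCurl-inequalities for incompatible square tensor fields with mixed boundary conditions*, arXiv:1307.1434.

[4] A. Bespalov, D. Loghin, and R. Youngnoi, *Truncation preconditioners for stochastic Galerkin finite element discretizations*, SIAM J. Sci. Comput., 43 (2021), pp. S92–S116.

[5] S. C. Brenner, *Poincaré–Friedrichs inequalities for piecewise $H^1$ functions*, SIAM J. Numer. Anal., 41 (2003), pp. 306–324.

[6] A. Čap and K. Hu, *BGG sequences with weak regularity and applications*, arXiv:2203.01300.

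[7] L. Hörmander, *$L^2$ estimates and existence theorems for the $\bar\partial$ operator*, Acta Math., 113 (1965), pp. 89–152.

[8] S. Janson, *Gaussian Hilbert Spaces*, Cambridge University Press, Cambridge, 1997.

[9] M. Kubínová and I. Pultarová, *Block preconditioning of stochastic Galerkin problems: New two-sided guaranteed spectral bounds*, arXiv:1904.13110.

[10] C. Müller, S. Ullmann, and J. Lang, *A Bramble–Pasciak conjugate gradient method for discrete Stokes problems with lognormal random viscosity*, arXiv:1712.06472.

[11] J. Nečas, *Sur les normes équivalentes dans $W_p^{(k)}(\Omega)$ et sur la coercitivité des formes formellement positives*, in Équations aux dérivées partielles, Presses de l'Université de Montréal, 1966, pp. 102–128.

[12] W. Pompe, *Korn's first inequality with variable coefficients and its generalization*, Comment. Math. Univ. Carolin., 44 (2003), pp. 57–70.

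[13] C. E. Powell and E. Ullmann, *Preconditioning stochastic Galerkin saddle point systems*, SIAM J. Matrix Anal. Appl., 31 (2010), pp. 2813–2840. Numbered references are to Preprint 31, DFG-SPP 1324, 2009.

[14] I. Pultarová, *Block and multilevel preconditioning for stochastic Galerkin problems with lognormally distributed parameters and tensor product polynomials*, Int. J. Uncertain. Quantif., 7 (2017), pp. 441–462.

[15] T. Rusten and R. Winther, *A preconditioned iterative method for saddlepoint problems*, SIAM J. Matrix Anal. Appl., 13 (1992), pp. 887–904.

[16] B. Sousedík and R. G. Ghanem, *Truncated hierarchical preconditioning for the stochastic Galerkin FEM*, arXiv:1309.0826.

[17] E. Ullmann, H. C. Elman, and O. G. Ernst, *Efficient iterative solvers for stochastic Galerkin discretizations of log-transformed random diffusion problems*, SIAM J. Sci. Comput., 34 (2012), pp. A659–A682.

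[18] E. Ullmann and C. E. Powell, *Solving log-transformed random diffusion problems by stochastic Galerkin mixed finite element methods*, SIAM/ASA J. Uncertain. Quantif., 3 (2015), pp. 509–534.

[19] X. Wan and H. Yu, *Numerical approximation of elliptic problems with log-normal random coefficients*, arXiv:1810.04849.
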